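# A One-Martingale Approach to Mirror Descent Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the efficiency estimates of Juditsky, Lan, Nemirovski and Shapiro for Mirror Descent Stochastic Approximation (SA). It covers convex minimization and convex-concave saddle point problems, both in expectation and with high probability. The customary proof splits the error into a linear noise term and a sum of squared subgradient norms. For saddle points it also runs a second, fictitious, mirror descent on the noise. We avoid the splitting and the second run: in both problems the error is at most a constant plus one scalar martingale. The algorithms, assumptions and stepsizes are the original ones, and the constants are equal or smaller.

**Key words:** stochastic approximation, mirror descent algorithm, stochastic programming, saddle point, large deviations, martingales

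## 1 Introduction

Our subject is the stochastic program

$$\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$

together with its saddle point counterpart. The set $X\subset\mathbb R^n$ is nonempty, convex and compact, and $f$ is convex and continuous on $X$. The problem is accessed as follows.

**(A1)** Independent copies $\xi_1,\xi_2,\dots$ of $\xi$ are available.

**(A2)** We can evaluate a measurable map $\mathsf G(x,\xi)$ whose mean $\mathsf g(x):=\mathbb E[\mathsf G(x,\xi)]$ belongs to $\partial f(x)$.

We fix a norm $\|\cdot\|$, with dual $\|\cdot\|_*$, and always assume that for some $M_*>0$,

$$\mathbb E\|\mathsf G(x,\xi)\|_*^2\le M_*^2,\quad\forall x\in X.\tag{1.2}$$

Large deviations are studied under the light tail condition

$$\mathbb E\exp\{\|\mathsf G(x,\xi)\|_*^2/M_*^2\}\le e,\quad\forall x\in X,\tag{1.3}$$

which implies (1.2) by Jensen's inequality.

Mirror descent is due to Nemirovski and Yudin [8]. The main result of Juditsky, Lan, Nemirovski and Shapiro [4] consists of four bounds on its error after $N$ stochastic steps of a suitable constant size. Put $\rho:=D_{\omega,X}M_*\sqrt{2/(\alpha N)}$ and $\tau:=M_*\sqrt{5/N}$, where the constants are those of Sections 2.3 and 3.1, respectively. The table compares the bounds of [4] with the ones proved below.

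| | In [4] | Here |
|---|---|---|
| Minimization, mean error ([4, (2.41)]) | $\rho$ | $\rho$ |
| Minimization, deviation level ([4, Prop. 2.1]) | $(12+2\Omega)\rho$ | $(5+2\Omega)\rho$ |
| Saddle point, mean error ([4, (3.11)]) | $2\tau$ | $1.4\,\tau$ |
| Saddle point, deviation level ([4, Prop. 3.1]) | $(8+2\Omega)\tau$ | $(3+2\Omega)\tau$ |
| Probability of exceeding either level | $2e^{-\Omega}$ | $e^{-\Omega}$ |

The first bound has a textbook proof of a few lines [1], which we do not claim to shorten. The work lies in the other three, and it has two sources.

The first is that the usual one-step estimate produces two random terms. One is linear in the noise $\mathsf G-\mathsf g$, and the other is proportional to $\|\mathsf G\|_*^2$. In [3, 4, 5, 6] each term gets its own deviation inequality, and a union bound combines them. Liu et al. [7] use a single moment generating function instead. Their argument needs a joint linear-quadratic exponential estimate and recursively chosen weights. Unlike ours, the results of [3, 7] allow unbounded domains.

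The second is that the point attaining the duality gap depends on the whole sample. The remedy of [4], now called the ghost iterate technique, is to run mirror descent on the noise and add its regret bound to that of the algorithm. It remains the standard tool [5, 6, 10]. It amounts to proving a separate inequality for a vector-valued martingale [13].

Two observations let us omit these steps. First, before it is split in two, the one-step term grows only *linearly* in $\mathsf G$. The quadratic estimate is needed just for its conditional mean. Second, the usual Lyapunov function becomes strongly concave in the comparison point once we subtract twice the initial prox-distance. It can then be maximized at every step, and the maxima telescope.

The ingredients have precedents. Orabona and Pál [11] use linear and quadratic bounds on a one-step term together in deterministic online learning. Following the maximum of a regularized linear model is the method of Nesterov's analysis of dual averaging [9]. Including a predictable term in that model one step early is the "optimism" of Rakhlin and Sridharan [12]. Lemmas 2.1 and 2.2 are classical, and we prove them for completeness. Our contribution is the reduction of all four bounds to Lemma 2.3, which we have not seen in the literature.

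Section 2 establishes that lemma and treats problem (1.1). Section 3 treats saddle points and matrix games. The Appendix contains the proofs of the two classical lemmas.

We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\,\xi_{[t-1]}]$. A sequence is *predictable* if its $t$-th term is a measurable function of $\xi_{[t-1]}$. For deterministic stepsizes $\gamma_1,\dots,\gamma_N>0$ we set

$$\Gamma:=\sum_{t=1}^N\gamma_t,\qquad Q:=\sum_{t=1}^N\gamma_t^2 .$$

## 2 Mirror Descent SA, Basic Estimates

Sections 2.1 and 2.2 make no use of $f$, so they will also serve for saddle points.

### 2.1 The algorithm

We keep the setup of [4]. Let $\omega$ be convex and continuous on $X$. Let $X^o$ consist of the points that minimize $\omega(u)+p^Tu$ over $X$ for some $p$; this set contains the relative interior of $X$. We call $\omega$ a *distance generating function* of modulus $\alpha>0$ if $X^o$ is convex, $\omega$ is continuously differentiable on $X^o$, and

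$$(x'-x)^T(\nabla\omega(x')-\nabla\omega(x))\ge\alpha\|x'-x\|^2,\quad\forall x,x'\in X^o .$$

The associated prox-function is $V(x,u):=\omega(u)-\omega(x)-\nabla\omega(x)^T(u-x)$, for $x\in X^o$, $u\in X$. The only geometric fact we need is the following (cf. [2]).

**Lemma 2.1** *Suppose that $h-\omega$ is affine and $v$ minimizes $h$ over $X$. Then $v\in X^o$ and*

$$h(u)-h(v)\ \ge\ V(v,u)\ \ge\ \tfrac\alpha2\|u-v\|^2,\quad\forall u\in X.\tag{2.1}$$

See the Appendix for the proof. By the definition of $X^o$, the second inequality holds for every $v\in X^o$.

Starting from a deterministic $x_1\in X^o$, the method computes

$$x_{t+1}:=\arg\min_{u\in X}\{\gamma_t\mathsf G_t^Tu+V(x_t,u)\},\qquad \tilde x_N:=\Gamma^{-1}\sum_{t=1}^N\gamma_tx_t,\tag{2.2}$$

where $\mathsf G_t:=\mathsf G(x_t,\xi_t)$. The iterates are predictable, and so are the vectors $\mathsf g_t:=\mathsf g(x_t)=\mathbb E_t\mathsf G_t$. Applying Lemma 2.1 to the function minimized in (2.2), we get

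$$V(x_{t+1},u)-V(x_t,u)\le\gamma_t\mathsf G_t^T(u-x_{t+1})-\tfrac\alpha2\|x_{t+1}-x_t\|^2,\quad\forall u\in X.\tag{2.3}$$

Let $D>0$ satisfy $V(x_1,u)\le D^2$ for all $u\in X$. If $x_1$ minimizes $\omega$, then (2.1) allows the choice $D=D_{\omega,X}:=[\max_X\omega-\min_X\omega]^{1/2}$.

Let $w(p):=\max_{d\in X-X}p^Td$ be the width of $X$ in the direction $p$. We use light tails only through the condition

$$\mathbb E\exp\{w(\mathsf G(x,\xi))^2/\sigma^2\}\le e,\quad\forall x\in X.\tag{2.4}$$

By (2.1), the diameter of $X$ is at most $D\sqrt{8/\alpha}$. Hence (1.3) implies (2.4) with $\sigma=DM_*\sqrt{8/\alpha}$.

### 2.2 Reduction to one martingale

We need the following form of the Azuma–Hoeffding inequality, also proved in the Appendix.

**Lemma 2.2** *Let $Y_t$ be a real function of $\xi_{[t]}$ with $\mathbb E_t\exp\{Y_t^2/\sigma_t^2\}\le e$, where the $\sigma_t>0$ are deterministic. Then for every $\Omega>0$,*

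$$\mathrm{Prob}\Big\{\textstyle\sum_{t=1}^N(Y_t-\mathbb E_tY_t)>\sqrt{8\Omega\sum_{t=1}^N\sigma_t^2}\Big\}\le e^{-\Omega}.$$

The next lemma says that a bounded sequence gains little from seeing $\mathsf G_t$ before it moves, if moving has a quadratic cost.

**Lemma 2.3** *Let $d_1,\dots,d_{N+1}\in X-X$ be predictable, let $\kappa>0$, and put*

$$S_\kappa:=\sum_{t=1}^N\Big[\gamma_t\mathsf G_t^Td_{t+1}-\tfrac\kappa2\|d_{t+1}-d_t\|^2-\gamma_t\mathsf g_t^Td_t\Big].$$

*Then $\mathbb ES_\kappa\le M_*^2Q/(2\kappa)$. If (2.4) holds, then for every $\Omega>0$,*

$$\mathrm{Prob}\big\{S_\kappa>M_*^2Q/(2\kappa)+\sigma\sqrt{8\Omega Q}\big\}\le e^{-\Omega}.$$

**Proof.** Let

$$Y_t:=\max_{d\in X-X}\big\{\gamma_t\mathsf G_t^Td-\tfrac\kappa2\|d-d_t\|^2\big\}.$$

Taking $d=d_t$ bounds $Y_t$ from below, and dropping the quadratic term bounds it from above. Since $X-X$ is symmetric, this gives

$$|Y_t|\le\gamma_tw(\mathsf G_t).\tag{2.5}$$

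Dropping the constraint instead gives $Y_t\le\gamma_t\mathsf G_t^Td_t+\gamma_t^2\|\mathsf G_t\|_*^2/(2\kappa)$. Thus $\mathbb E_tY_t\le\gamma_t\mathsf g_t^Td_t+\gamma_t^2M_*^2/(2\kappa)$, and

$$S_\kappa\le\sum_{t=1}^N(Y_t-\gamma_t\mathsf g_t^Td_t)\le\frac{M_*^2Q}{2\kappa}+\sum_{t=1}^N(Y_t-\mathbb E_tY_t).$$

The last sum has mean zero. Under (2.4), inequality (2.5) lets us apply Lemma 2.2 to it with $\sigma_t=\gamma_t\sigma$. ∎

### 2.3 The minimization problem

Let $\bar x$ solve (1.1), and take $d_t:=\bar x-x_t$. Convexity of $f$, followed by summation of (2.3) with $u=\bar x$, yields

$$\Gamma\,[f(\tilde x_N)-f(\bar x)]\le-\sum_{t=1}^N\gamma_t\mathsf g_t^Td_t\le D^2+S_\alpha .$$

Lemma 2.3 now gives the following.

**Proposition 2.1** *Let $B:=\big[D^2+M_*^2Q/(2\alpha)\big]/\Gamma$. Then $\mathbb E[f(\tilde x_N)-f(\bar x)]\le B$. Under (2.4), for every $\Omega>0$,*

$$\mathrm{Prob}\big\{f(\tilde x_N)-f(\bar x)>B+\sigma\sqrt{8\Omega Q}/\Gamma\big\}\le e^{-\Omega}.$$

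**Discussion.** The first assertion is [4, (2.36)]. Now let $x_1$ minimize $\omega$, let $D=D_{\omega,X}$, and use the stepsizes $\gamma_t=(D/M_*)\sqrt{2\alpha/N}$ of [4]. Then $B=\rho$, which is [4, (2.41)]. Under (1.3) the deviation term equals $8DM_*\sqrt{\Omega/(\alpha N)}=4\sqrt{2\Omega}\,\rho$, so

$$\mathrm{Prob}\big\{f(\tilde x_N)-f(\bar x)>(1+4\sqrt{2\Omega})\,\rho\big\}\le e^{-\Omega}.\tag{2.6}$$

Since $4\sqrt{2\Omega}\le4+2\Omega$, this proves the second row of the table, and hence [4, Proposition 2.1]. Growth of order $\sqrt\Omega$, as in (2.6), is already known for this method (see, e.g., [7]). Here it needs no additional argument.

## 3 Stochastic saddle point problem

We turn to the problem

$$\min_{x\in X}\max_{y\in Y}\{\phi(x,y):=\mathbb E[\Phi(x,y,\xi)]\}.\tag{3.1}$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty, convex and compact, and $\phi$ is continuous, convex in $x$ and concave in $y$. Put $Z:=X\times Y$. Assumption (A2) is replaced by the following.

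**(A2′)** We can evaluate a measurable map $\mathsf G(z,\xi)=(\mathsf G_x,-\mathsf G_y)$ whose mean $\mathsf g(z)$ belongs to $\partial_x\phi(z)\times\partial_y(-\phi)(z)$.

The error of a point $\tilde z=(\tilde x,\tilde y)$ is its duality gap

$$\epsilon_\phi(\tilde z):=\max_{y\in Y}\phi(\tilde x,y)-\min_{x\in X}\phi(x,\tilde y).$$

### 3.1 Bounding the duality gap

We run (2.2) on $Z$, with iterates $z_t=(x_t,y_t)$ and average $\tilde z_N$. The symbols $\omega,\alpha,V,D,w,M_*,B$ and conditions (1.2), (1.3), (2.4) now refer to $Z$. For $u=(x,y)\in Z$, the two subgradient inequalities add up to $\phi(x_t,y)-\phi(x,y_t)\le\mathsf g_t^T(z_t-u)$. By Jensen's inequality,

$$\Gamma\,\epsilon_\phi(\tilde z_N)\le\max_{u\in Z}\sum_{t=1}^N\gamma_t\mathsf g_t^T(z_t-u).\tag{3.2}$$

Set $\gamma_{N+1}:=0$, and for $1\le t\le N+1$ define

$$H_t(u):=\sum_{s=1}^t\gamma_s\mathsf g_s^T(z_s-u)+V(z_t,u)-2V(z_1,u).$$

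Let $u_t$ maximize $H_t$ over $Z$, and take $d_t:=u_t-z_t$. This sequence is predictable, because $H_t$ depends only on $z_1,\dots,z_t$.

Thanks to the coefficient 2, the function $-H_t$ equals $\omega$ plus an affine function. So Lemma 2.1 gives

$$H_t(u_{t+1})-H_t(u_t)\le-\tfrac\alpha2\|u_{t+1}-u_t\|^2,$$

while (2.3) with $u=u_{t+1}$ gives

$$H_{t+1}(u_{t+1})-H_t(u_{t+1})\le\gamma_t\mathsf G_t^Td_{t+1}-\tfrac\alpha2\|z_{t+1}-z_t\|^2-\gamma_{t+1}\mathsf g_{t+1}^Td_{t+1}.$$

Add these two inequalities and sum over $t=1,\dots,N$. Since

$$\|u_{t+1}-u_t\|^2+\|z_{t+1}-z_t\|^2\ge\tfrac12\|d_{t+1}-d_t\|^2\quad\text{and}\quad H_1(u_1)\le-\gamma_1\mathsf g_1^Td_1,$$

we obtain $\max_ZH_{N+1}\le S_{\alpha/2}$. The sum in (3.2) is at most $H_{N+1}(u)+2D^2$, and therefore

$$\Gamma\,\epsilon_\phi(\tilde z_N)\le2D^2+S_{\alpha/2}.$$

Lemma 2.3 now gives the estimates of Proposition 2.1 with $B$ doubled.

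**Proposition 3.1** *We have $\mathbb E[\epsilon_\phi(\tilde z_N)]\le2B$. Under (2.4), for every $\Omega>0$,*

$$\mathrm{Prob}\big\{\epsilon_\phi(\tilde z_N)>2B+\sigma\sqrt{8\Omega Q}/\Gamma\big\}\le e^{-\Omega}.$$

It remains to insert the parameters of [4]. There $X$ and $Y$ carry norms $\|\cdot\|_x,\|\cdot\|_y$ and distance generating functions $\omega_x,\omega_y$ of moduli $\alpha_x,\alpha_y$. The components $\mathsf G_x,\mathsf G_y$ satisfy (1.2) with constants $M_{*,x},M_{*,y}$. Writing $D_x=D_{\omega_x,X}$ and $D_y=D_{\omega_y,Y}$, one takes

$$\omega=\frac{\omega_x}{2D_x^2}+\frac{\omega_y}{2D_y^2},\qquad\|(x,y)\|^2=\frac{\alpha_x\|x\|_x^2}{2D_x^2}+\frac{\alpha_y\|y\|_y^2}{2D_y^2},$$

$$M_*^2=\frac{2D_x^2M_{*,x}^2}{\alpha_x}+\frac{2D_y^2M_{*,y}^2}{\alpha_y},$$

and starts at the minimizer of $\omega$. Then $\alpha=D=1$. Moreover, $\|\mathsf G\|_*^2/M_*^2$ is a fixed convex combination of $\|\mathsf G_x\|_{*,x}^2/M_{*,x}^2$ and $\|\mathsf G_y\|_{*,y}^2/M_{*,y}^2$, so (1.2) holds on $Z$. If both components satisfy (1.3), which is hypothesis [4, (3.13)], then so does $\mathsf G$, by convexity of the exponential.

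For the stepsizes $\gamma_t=2/(M_*\sqrt{5N})$ of [4] we have $\Gamma=2/\tau$ and $M_*^2Q=4/5$. Hence $\mathbb E[\epsilon_\phi(\tilde z_N)]\le2B=\frac75\tau$. Under (1.3) we may take $\sigma=\sqrt8M_*$, and so

$$\mathrm{Prob}\big\{\epsilon_\phi(\tilde z_N)>\big(\tfrac75+8\sqrt{\Omega/5}\big)\,\tau\big\}\le e^{-\Omega}.\tag{3.3}$$

Since $8\sqrt{\Omega/5}\le\frac85+2\Omega$, the third and fourth rows of the table follow, and with them [4, (3.11) and Proposition 3.1]. (We read [4, (3.6)] with its stepsize and [4, (3.11)] with its expectation sign; both are omitted there by misprint.)

**Discussion.** The points $u_t$ take over the role of the ghost iterates, but they need no recursion or regret bound of their own. The noise vector $\mathsf G_t-\mathsf g_t$ never appears. Thus we also avoid the estimate $\mathbb E\|\mathsf G_t-\mathsf g_t\|_*^2\le4M_*^2$, and the bound $2+\frac52M_*^2Q$ of [4, Lemma 3.1] improves to $2+M_*^2Q$. For Euclidean norms centering does not increase the second moment, and the ghost argument reaches this constant too (cf. [10]). The argument above reaches it for every norm.

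### 3.2 Application to bilinear matrix games

Let $\phi(x,y)=y^TAx+b^Tx+c^Ty$, where $X$ and $Y$ are standard simplices and $n,m\ge2$. Equip both with the $\ell_1$ norm and the entropy $\sum_ix_i\ln x_i$. The entropy has modulus 1, since $\|h\|_1^2\le\sum_ih_i^2/x_i$ by the Cauchy–Schwarz inequality. Also $D_x^2=\ln n$ and $D_y^2=\ln m$.

The randomized oracle of [4] draws a row $A^i$ of $A$ with probability $y_i$ and a column $A_j$ with probability $x_j$, and returns $\mathsf G=(b+A^i,\,-c-A_j)$. We can take

$$M_{*,x}=\max_i\|b+A^i\|_\infty,\qquad M_{*,y}=\max_j\|c+A_j\|_\infty .$$

A simplex has $\ell_1$ diameter 2, so $w(\mathsf G)\le2\overline M$, where $\overline M:=M_{*,x}+M_{*,y}$. Thus (2.4) holds with $\sigma=2\overline M$. With the stepsizes above and with $\Omega^2/2$ in place of $\Omega$, Proposition 3.1 gives

$$\mathrm{Prob}\Big\{\epsilon_\phi(\tilde z_N)>\frac75M_*\sqrt{\frac5N}+\frac{4\overline M\,\Omega}{\sqrt N}\Big\}\le e^{-\Omega^2/2}.$$

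This is [4, Proposition 3.2] with the leading constant 2 replaced by $7/5$, so that result no longer needs a separate proof.

## 4 Appendix

**Proof of Lemma 2.1.** We have $v\in X^o$ by the definition of $X^o$. If $u\in X^o$, the segment $[v,u]$ lies in $X^o$. Minimality of $v$ then gives

$$h(u)-h(v)-V(v,u)=\nabla h(v)^T(u-v)\ge0,$$

and

$$V(v,u)=\int_0^1\big[\nabla\omega(v+s(u-v))-\nabla\omega(v)\big]^T(u-v)\,ds\ge\tfrac\alpha2\|u-v\|^2 .$$

Both inequalities extend to all $u\in X$ by continuity, since $X^o$ is dense in $X$. ∎

In particular, the minimizer $v(p)$ of $\omega(u)+p^Tu$ is unique. Adding two instances of (2.1) gives $\alpha\|v(p)-v(p')\|\le\|p-p'\|_*$, so the points $x_t$, $z_t$ and $u_t$ are measurable.

**Proof of Lemma 2.2.** Suppose that $\mathbb Ee^{Y^2}\le e$. Let $Y'$ be an independent copy of $Y$, and let $\lambda>0$. By Jensen's inequality, $\mathbb Ee^{\theta Y^2}\le e^\theta$ for $0\le\theta\le1$. By Jensen's inequality and symmetry,

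$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\mathbb E\cosh\big(\lambda(Y-Y')\big)\le\begin{cases}\mathbb Ee^{\lambda^2(Y^2+Y'^2)}\le e^{2\lambda^2},&\lambda\le1,\\[2pt] \mathbb Ee^{\lambda^2+(Y^2+Y'^2)/2}\le e^{\lambda^2+1}\le e^{2\lambda^2},&\lambda>1.\end{cases}$$

The first line uses $\cosh s\le e^{s^2/2}$, and the second uses $\cosh s\le e^{|s|}$.

Apply this conditionally to $Y_t/\sigma_t$ for $t=N,\dots,1$. With $v:=\sum_t\sigma_t^2$ we get

$$\mathbb E\exp\Big\{\lambda\sum_{t=1}^N(Y_t-\mathbb E_tY_t)\Big\}\le e^{2\lambda^2v}.$$

By Markov's inequality, the probability in the lemma is at most $\exp\{2\lambda^2v-\lambda\sqrt{8\Omega v}\}$. This equals $e^{-\Omega}$ for $\lambda=\sqrt{\Omega/(2v)}$. ∎
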